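# The Limits of Data Sharpening for Local Linear Derivative Estimation on Non-Uniform Periodic Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Braun (2026) sharpen the responses $l$ times before computing a local linear slope, using one bandwidth $h$ throughout. They obtain bias $O(h^{2l+2})$ from a calculation that treats the design as uniform. We determine the best that this scheme can do on a non-uniform design. The setting is periodic regression with a smooth, positive, non-constant design density, quantile or random design points, and a fixed kernel such as the Gaussian or Epanechnikov kernel. The bandwidth lies between $n^{-1/3}\log n$ and a small constant. The sharpening coefficients are arbitrary, but do not depend on the responses or the target point. Over a Sobolev ball of order $2m+1$, $m\ge2$, the smallest maximal integrated mean squared error has exact order
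$$h^4+(nl^3h^3)^{-1}+n^{-4m/(4m+3)}.$$
Reaching the minimax rate therefore takes a number of steps of exact order $n^{(m-1)/(4m+3)}$, whereas $m-1$ steps suffice on a uniform design. With the coefficients of Chang and Braun, no number of steps improves on the unsharpened rate $n^{-4/7}$.

## 1 Introduction

Data sharpening reduces the bias of a simple smoother by changing the data to which it is applied. Choi, Hall and Rousson (2000) introduced it in regression, and Chen, Braun and Shi (2025) studied an iterated version. When only the responses are changed, the method is closely related to twicing (Tukey, 1977) and $L_2$ boosting (Bühlmann and Yu, 2003). For the regression function, a smooth non-uniform design causes no difficulty. Park, Lee and Ha (2009) showed that a fixed number of boosting steps gives the Nadaraya–Watson estimator the minimax rate at interior points.

Chang and Braun (2026) extended iterated sharpening to the local linear slope. They apply a polynomial of degree $l$ in the residual operator to the responses, and choose its coefficients so that the bias is $O(h^{2l+2})$. Their calculation represents the local linear operators as convolutions, which corresponds to a uniform design. For a general design density $f$, the bias of the slope contains a classical term proportional to $h^2g''f'/f$ (Fan and Gijbels, 1996). A fixed number of steps with fixed coefficients leaves this term in place. That observation does not settle how far the method can be improved, because both the number of steps and the coefficients may grow with the sample size.

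This paper answers the question, up to constant factors, in a periodic model, where every point is interior. Under the assumptions of Section 2, and for every non-constant $f$, no polynomial of any degree removes a term of order $h^4$ from the maximal integrated mean squared error (IMSE). A polynomial of degree $l$ can, however, reduce the variance by a factor of order $l^3$, and this factor is best possible. The optimal risk after $l$ steps is thus of order $(nl^3)^{-4/7}$ until it meets the minimax rate. To our knowledge, no lower bound of this kind has been given for sharpened derivative estimators.

The construction borrows Chebyshev acceleration, which is standard for self-adjoint operators in inverse problems (Engl, Hanke and Neubauer, 1996, Chapter 6) and in network averaging (Berthier, Bach and Gaillard, 2020). Here the smoother is not self-adjoint, and the coefficients in the lower bound are unrestricted. We therefore work with exact eigenvectors of the finite-sample smoother, and show that one of them is statistically indistinguishable from a smooth function. Finally, we show that the obstruction disappears if the slope is replaced by the derivative of the fitted curve.

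## 2 Background

### 2.1 Local Linear Derivative Estimation on a Periodic Design

Let
$$Y_i=g(x_i)+\varepsilon_i,\qquad x_i\in[0,1),\quad i=1,\dots,n,$$
where $g$ has period one and the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. Extend the data periodically, and let $\nu_n$ put mass $1/n$ at each point $x_i+j$, $j\in\mathbb Z$. We make three assumptions.

**(A1)** The kernel $K$ is a symmetric, absolutely continuous probability density. Its derivative has bounded variation, and $\int e^{a|t|}\,|dK'|(t)<\infty$ for some $a>0$.

**(A2)** The design density $f$ is positive, infinitely differentiable and of period one, with $\int_0^1f=1$.

**(A3)** There is a constant $D$ such that, for every $h\in[n^{-1/3},1]$ and every interval $J$ of length at most $h$,
$$\Big|\nu_n(J)-\int_Jf\Big|\le Dn^{-1/2}\min\{1,(h\log n)^{1/2}\}.$$

Assumption (A1) covers the Gaussian, Epanechnikov, biweight and triweight kernels, but not the uniform kernel. Assumption (A3) holds when the $x_i$ are equally spaced quantiles of $f$. For an independent sample from $f$, it holds with probability arbitrarily close to one when $D$ and $n$ are large. Indeed, the first bound in the minimum is the Dvoretzky–Kiefer–Wolfowitz inequality. The second follows from Bernstein's inequality and a union bound over intervals with endpoints in $n^{-1}\mathbb Z$. For random designs, all risks are conditional on the design.

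Put $K_j(t)=t^jK(t)$ and $\mu_j=\int K_j$, and define
$$M_ju(x)=\frac1h\int K_j\Big(\frac{y-x}h\Big)u(y)\,d\nu_n(y),\qquad s_j=M_j1,\qquad \Delta=s_0s_2-s_1^2.$$
The local linear fit and slope are
$$L_0u=\frac{s_2M_0u-s_1M_1u}{\Delta},\qquad L_1u=\frac{s_0M_1u-s_1M_0u}{h\Delta}.\tag{1}$$
These operators use only the values $u(x_i)$, so they also act on data vectors.

### 2.2 Sharpening Strategies and Their Risk

An $l$-step sharpened slope is $SY$, where
$$S=L_1\,p(I-L_0),\qquad p(r)=\alpha_0+\alpha_1r+\dots+\alpha_lr^l.$$
The real coefficients may depend on $n$, $h$, $f$ and the design points. They may not depend on the responses or the target point.

Let $\phi(t)=\int\cos(tu)K(u)\,du$ and $\psi(t)=-\phi'(t)/(\mu_2t)$. In Fourier terms, the choice of Chang and Braun is the unique polynomial $p_l^{\rm CB}$ of degree at most $l$ satisfying
$$\psi(t)\,p_l^{\rm CB}(1-\phi(t))=1+O(t^{2l+2}).\tag{2}$$
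For the Gaussian kernel, it is $1+r+\dots+r^l$.

Write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\|\cdot\|_{H^s}$ for the periodic Sobolev norms. Set
$$\|y\|_n^2=\frac1n\sum_i|y_i|^2,\qquad \|u\|_h^2=\|u\|^2+h^2\|u'\|^2.$$
Let $\|\cdot\|_{\rm HS}$ be the Hilbert–Schmidt norm from $(\mathbb C^n,\|\cdot\|_n)$ to $L^2[0,1]$.

Fix an integer $m\ge2$, and let $\mathcal G$ be the class of real periodic functions with $\|g^{(2m+1)}\|\le1$. The usual minimax rate for estimating $g'$ at this smoothness is $n^{-4m/(4m+3)}$ (Stone, 1982). The maximal IMSE of $SY$ is
$$\rho^2=\rho^2(p,h)=\sup_{g\in\mathcal G}\|Sg-g'\|^2+\frac{\sigma^2}n\|S\|_{\rm HS}^2.$$
In particular, for complex periodic $u$,
$$\|Su-u'\|\le C\rho\|u\|_{H^{2m+1}},\qquad \|S\|_{\rm HS}\le C\sqrt n\,\rho.\tag{3}$$

Throughout, (A1)–(A3) hold and
$$h\in\mathcal H_n=[\,n^{-1/3}\log n,\ h_0\,].$$
Up to the logarithm, the lower endpoint is the usual condition for the variance of the slope to vanish. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $K,f,D,m,\sigma$. We take $h_0$ sufficiently small and $n$ sufficiently large in terms of these quantities. In Section 3, no constant depends on $l$ or $p$.

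## 3 Limits of Iterated Data Sharpening

### 3.1 General framework

Replacing $\nu_n$ in (1) by $f(y)\,dy$ gives operators $\bar L_0,\bar L_1$. Replacing it by Lebesgue measure gives the convolution operators $L_0^\circ,L_1^\circ$ of Chang and Braun.

Let $X$ be the Hilbert space of complex periodic $H^1$ functions with mean zero, under the norm $\|\cdot\|_h$. Let $P$ subtract the mean, and define on $X$
$$R=P(I-L_0),\qquad \bar R=P(I-\bar L_0),\qquad R_\circ=I-L_0^\circ.$$
Both $I-L_0$ and $L_1$ annihilate constants, so $Su=L_1p(R)u$ for $u\in X$.

Let $\chi_k$, $k\ne0$, be $e^{2\pi ikx}$ normalised in $X$. Then $R_\circ\chi_k=r_k\chi_k$, where
$$r_k=1-\phi(2\pi kh)\asymp\min(1,h^2k^2),\qquad 0<r_k<2.$$
Comparing Fourier coefficients gives, for $u\in X$,
$$\begin{aligned}
\|R_\circ u\|_h&\le C\min\{h\|u\|_{H^1},\,h^2\|u\|_{H^2}\},\\
\|R_\circ^{1/2}u\|_h&\asymp h\|u\|_{H^1},\\
\|R_\circ^{-1}u\|_{H^1}&\le C\{h^{-2}\|u\|_{H^{-1}}+h^{-1}\|u\|_h\}\le Ch^{-2}\|u\|_h.
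\end{aligned}\tag{4}$$

Put $\omega=Dn^{-1/2}h^{-1}\min\{1,(h\log n)^{1/2}\}$. On $\mathcal H_n$,
$$\omega h\le Dn^{-1/2},\qquad \omega/h\le D/\log n.\tag{5}$$
Finally, define
$$Bu=\frac{\mu_4}{6\mu_2}u'''+\kappa\frac{f'}fu'',\qquad \kappa=\frac{\mu_4-\mu_2^2}{2\mu_2}>0.$$
The first lemma compares the three versions of the smoother. It is proved in Appendix A.1.

**Lemma 3.1.** *For $u\in X$ and $y\in\mathbb C^n$:*

*(i)* $\|u\|_n\le C\|u\|_h$, $\ \|L_0y\|_h\le C\|y\|_n$, *and* $\|L_1\|_{\rm HS}^2+\|\partial_xL_0\|_{\rm HS}^2\le Ch^{-3}$.

*(ii)* $\|(L_0-\bar L_0)u\|_h+h\|(L_1-\bar L_1)u\|\le C\omega\|R_\circ u\|_h$.

*(iii)* $\|(\bar L_0-L_0^\circ)u\|_{H^s}\le Ch^2\|R_\circ u\|_{H^s}$ *for* $s=0,1,\dots,2m+1$.

*(iv)* $\|(L_0-\bar L_0)u\|_{H^{-1}}\le Ch^2n^{-1/2}\|u\|_{H^3}$.

*(v)* $\|L_1u-u'\|\le Ch^{-1}\|R_\circ u\|_h$.

*(vi)* $\|L_1u-u'\|\le C(h^2+n^{-1/2})\|u\|_{H^3}$ *and* $\|L_1u-u'-h^2Bu\|\le C(h^3+n^{-1/2})\|u\|_{H^4}$.

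Parts (ii) and (iii) show that
$$R=(I+G)R_\circ,\qquad \|G\|_{X\to X}\le\delta:=C(h^2+\omega).\tag{6}$$
By (5), our choice of $h_0$ and $n$ makes $\delta/h$ as small as we wish. In particular, we assume $\max(\omega,\delta)\le h\le1/2$. Parts (ii), (iv) and (v), together with (4) and (5), give
$$\|L_1u\|\le C\|u\|_{H^1},\qquad \|R_\circ^{-1}(R-\bar R)u\|_{H^1}\le Cn^{-1/2}\|u\|_{H^3}.\tag{7}$$

Let $\Pi_k$ be the orthogonal projection onto the span of $\chi_k$ and $\chi_{-k}$.

**Lemma 3.2.** *There is $c_1>0$ such that $R$ has eigenpairs $(\lambda_k,e_k)$, $1\le k\le k_*:=\lfloor c_1/h\rfloor$, with*
$$\|e_k\|_h=1,\qquad |\lambda_k-r_k|\le2\delta r_k,\qquad \|\Pi_ke_k\|_h\ge\tfrac12,\qquad \|L_1e_k\|\ge k.$$
*Moreover, $\|\sum_ka_ke_k\|_h^2\le4\sum_k|a_k|^2$ for all complex $a_k$.*

*Proof.* Choose $t_0\le1$ such that $-\phi'(t)\asymp t$ on $(0,t_0]$. Take $c_1\le t_0/(2\pi)$ so small that $1-\phi(2\pi c_1)\le\frac12\inf_{t\ge t_0}(1-\phi(t))$.

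Let $k\le k_*$, and let $j\ne k$ be positive. If $2\pi jh\le t_0$, then $|r_j-r_k|\asymp h^2|j^2-k^2|$. Otherwise $r_j\ge2r_k$. In both cases,
$$|r_j-r_k|\ge c\max(r_j,r_k)\min(1,|j-k|/k).$$
Since $\delta k$ is small, it follows that
$$\frac{\max(r_j,r_k)}{|r_j-z|}\le C\max\Big(1,\frac k{|j-k|}\Big)\qquad\text{when }|z-r_k|\le2\delta r_k.\tag{8}$$

On the circle $|z-r_k|=2\delta r_k$, the norm of $R_\circ(R_\circ-z)^{-1}$ is therefore at most $\max\{1/(2\delta),Ck\}=1/(2\delta)$. Hence $(I+tG)R_\circ-z$ is invertible there for every $t\in[0,1]$. The corresponding Riesz projection is continuous in $t$, so its rank is constant (Kato, 1976). The rank is two at $t=0$. Thus $R$ has an eigenvalue $\lambda_k$ inside the circle. Let $e_k$ be a unit eigenvector.

By (6), $\|R_\circ e_k\|_h\le4r_k$, so $d_k=GR_\circ e_k$ has norm at most $4\delta r_k$. Also $(R_\circ-\lambda_k)e_k=-d_k$. For $|j|\ne k$, (8) gives
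$$|\langle e_k,\chi_j\rangle|\le C\,\frac{|\langle d_k,\chi_j\rangle|}{r_k}\max\Big(1,\frac{k}{\big||j|-k\big|}\Big).$$
For each $j$, the squares of the last factor sum over $k\le k_*$, $k\ne|j|$, to at most $Ch^{-2}$. Apply Cauchy–Schwarz in $k$ and sum over $j$ to obtain
$$\Big\|\sum_ka_k(e_k-\Pi_ke_k)\Big\|_h^2\le C(\delta/h)^2\sum_k|a_k|^2\le\frac14\sum_k|a_k|^2.$$
The vectors $\Pi_ke_k$ are orthogonal, so this proves the last assertion. It also gives $\|\Pi_ke_k\|_h\ge1/2$.

Since $2\pi kh\le1$, we now have $\|e_k'\|\ge\|(\Pi_ke_k)'\|\ge2k$. Lemma 3.1(v) gives $\|L_1e_k-e_k'\|\le Chk^2$, with $C$ independent of $c_1$. This is at most $k$ if $c_1$ is small enough. ∎

The eigenvector $e_1$ need not be smooth. The next lemma places it within the noise level of a smooth function.

**Lemma 3.3.** *Let $v=\Pi_1e_1$. Then $e_1=v+z+w$, where*
$$\|z\|_{H^{2m+1}}\le Ch^2,\qquad \|w\|_{H^1}\le Cn^{-1/2}.$$

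*Proof.* Let $W$ be the Fourier multiplier equal to $r_j/(r_j-\lambda_1)$ for $|j|\ge2$ and to zero for $|j|=1$. It is bounded by (8). The eigenvalue equation shows that $u=e_1-v$ satisfies
$$R_\circ u=-W(R-R_\circ)(v+u).$$
Define $z$ by the same equation with $\bar R$ in place of $R$:
$$R_\circ z=-W(\bar R-R_\circ)(v+z).$$
By Lemma 3.1(iii), this is a contraction in the norm $\|R_\circ z\|_{H^{2m+1}}$. Its solution satisfies
$$\|R_\circ z\|_{H^{2m+1}}\le Ch^2\|R_\circ v\|_{H^{2m+1}}\le Ch^4.$$
The bound on $z$ follows because every $r_j$ is at least $ch^2$.

Subtracting the two equations, we find for $w=u-z$ that
$$R_\circ w=-W\{(R-\bar R)(v+z)+GR_\circ w\}.$$
Lemma 3.1(ii) and (6) give $\|R_\circ w\|_h\le C\omega h^2$. Now apply $R_\circ^{-1}$, which commutes with $W$. By (7), (4) and (5),
$$\|w\|_{H^1}\le C(n^{-1/2}+\delta\omega)\le Cn^{-1/2}.\qquad∎$$

### 3.2 Lower bounds for arbitrary coefficients

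For every polynomial $p$, we have the exact identity $Se_k=p(\lambda_k)L_1e_k$. By Lemmas 3.1(i) and 3.2, the map $(a_k)\mapsto\sum a_ke_k$ is bounded from $\ell^2$ to $(\mathbb C^n,\|\cdot\|_n)$. Hence
$$\sum_{k\le k_*}k^2|p(\lambda_k)|^2\le\sum_{k\le k_*}\|Se_k\|^2\le C\|S\|_{\rm HS}^2\le Cn\rho^2.\tag{9}$$

Put $g_1=v+z$. Apply the first bound in (3) to $g_1$, and use the second to bound $Sw$. This gives
$$\|p(\lambda_1)L_1e_1-g_1'\|\le C\rho.\tag{10}$$
Lemma 3.1(vi) and (7) also give
$$\|L_1e_1-g_1'-h^2Bg_1\|\le C(h^3+n^{-1/2}).\tag{11}$$
Since $\|L_1e_1\|\ge1$, these imply $|p(\lambda_1)-1|\le C(\rho+h^2+n^{-1/2})$. Using the term $k=1$ of (9), we find a constant $\rho_0>0$ such that
$$\rho\le\rho_0\quad\Longrightarrow\quad |p(\lambda_1)|\ge\tfrac12\ \text{ and }\ \rho\ge cn^{-1/2}.\tag{12}$$
The next two lemmas are immediate if $\rho>\rho_0$, so their proofs assume $\rho\le\rho_0$.

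**Lemma 3.4.** *If $f$ is not constant, then $\rho(p,h)\ge ch^2$ for every polynomial $p$.*

*Proof.* We first show that $Bv\notin\mathbb Cv'$ for every nonzero $v=ae^{2\pi ix}+be^{-2\pi ix}$. Otherwise, since $v''=-4\pi^2v$ and $\kappa>0$, there is $\zeta\in\mathbb C$ with
$$(f'/f)\,v=\zeta v'.$$
If $\zeta=0$, then $f$ is constant. If $\zeta\ne0$, then $v$ is a multiple of $\exp(\zeta^{-1}\log f)$. It therefore has no zeros and has winding number zero. But a zero-free $v$ has $|a|\ne|b|$ and winding number $\pm1$, a contradiction.

By compactness, the $L^2$ distance from $Bv$ to $\mathbb Cv'$ is bounded below when $c\le\|v\|\le1$. Lemma 3.3 then gives $\operatorname{dist}(Bg_1,\mathbb Cg_1')\ge c$. Divide (10) by $p(\lambda_1)$ and compare with (11). By (12),
$$ch^2\le C(\rho+h^3+n^{-1/2})\le C(\rho+h^3).$$
For small $h_0$, the term $Ch^3$ can be absorbed on the left. ∎

**Lemma 3.5.** *If $l\ge1$ and $\deg p\le l$, then $\rho^2(p,h)\ge c(nl^3h^3)^{-1}$.*

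*Proof.* By (12), we may suppose that $lh$ is below a small constant. Put $r_0=0$. The numbers $\sqrt{r_k}$, $0\le k\le k_*$, increase in steps of order $h$, and the last is of order one. Set
$$\tau=\frac{\sqrt{r_{k_*}}}{l+2}\asymp\frac1l,\qquad \eta=\frac1{144},$$
and define the disjoint sets
$$J_j=\{1\le k\le k_*:|\sqrt{r_k}-j\tau|\le\eta\tau/2\},\qquad j=1,\dots,l+1.$$
Each $J_j$ has at least $c\tau/h$ elements, all of size at least $cj\tau/h$. Choose $k_j\in J_j$ to minimise $|p(\lambda_k)|$. Then (9) gives
$$(\tau/h)^3\sum_{j=1}^{l+1}j^2|p(\lambda_{k_j})|^2\le Cn\rho^2.\tag{13}$$

Let $z_j=\tau^{-1}(\lambda_{k_j}-\lambda_1)^{1/2}$, taking the root with nonnegative real part. We have
$$\big|\tau z_j-\sqrt{r_{k_j}}\big|\le\frac{2\delta r_{k_j}+2r_1}{\sqrt{r_{k_j}}}\le Ch,$$
so $|z_j-j|\le\eta$ when $lh$ is small. In particular, the $\lambda_{k_j}$ are distinct. Lagrange interpolation gives
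$$p(\lambda_1)=\sum_{j=1}^{l+1}p(\lambda_{k_j})\prod_{i\ne j}\Big(1-\frac{z_j^2}{z_i^2}\Big)^{-1}.$$
Appendix A.2 shows that the product has modulus at most $2(ej)^{1/4}$. By (12) and Cauchy–Schwarz,
$$\frac14\le C\Big(\sum_{j\ge1}j^{-3/2}\Big)\sum_{j=1}^{l+1}j^2|p(\lambda_{k_j})|^2.$$
Combining this with (13) proves the lemma. ∎

### 3.3 Optimal coefficients and the main result

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. Define the Fejér polynomial
$$F_N(r)=\frac{2\{1-T_N(1-r/2)\}}{N^2r}=\frac1N+\frac2N\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)T_j(1-r/2).$$
The last expression is a convex combination of the $T_j(1-r/2)$, $0\le j<N$. We sharpen with
$$p_N^*(r)=(1-r)q(r),\qquad q(r)=1-\{1-F_N(r)\}^m.\tag{14}$$
This polynomial has degree at most $m(N-1)+1$ and satisfies $p_N^*(0)=1$. It depends on neither the kernel nor the design.

**Lemma 3.6.** *For $0\le j\le1/h$, the operator $T_j(I-R/2)$ on $X$ has norm at most $C$ with respect to both $\|\cdot\|_h$ and $\|\cdot\|_{H^1}$.*

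*Proof.* For $s\in\{1/2,1\}$, put
$$Z=I-R_\circ/2,\qquad E=-\tfrac12R_\circ^sGR_\circ^{1-s},\qquad t_j=T_j(Z+E).$$
The Chebyshev recurrence gives, for $j\ge1$,
$$t_j=T_j(Z)+U_{j-1}(Z)E+2\sum_{i=1}^{j-1}U_{j-1-i}(Z)Et_i.$$
For $0<r\le2$ we have $|U_i(1-r/2)|\le(2/r)^{1/2}$. Hence $\|U_i(Z)E\|\le\delta$ in the operator norm of $X$, and
$$\|t_j\|\le1+2\delta\sum_{i<j}\|t_i\|.$$
It follows that $\|t_j\|\le(1+2\delta)^j\le e^2$.

For $s=1$, the operator $Z+E$ equals $(I+G)^{-1}(I-R/2)(I+G)$, which proves the bound for $\|\cdot\|_h$. For $s=1/2$, it equals $R_\circ^{1/2}(I-R/2)R_\circ^{-1/2}$. The second line of (4) then proves the bound for $H^1$. ∎

**Lemma 3.7.** *For $1\le N\le1/h$,*
$$\rho^2(p_N^*,h)\le C\{h^4+(Nh)^{4m}+(nN^3h^3)^{-1}\}.$$

*Proof.* The polynomial $\Phi(r)=\{1-F_N(r)\}/r$ is a convex combination of zero and the polynomials $j^2F_j(r)/2$, $1\le j<N$. Also $q=F_N\sum_{i<m}(1-F_N)^i$. Lemma 3.6 therefore gives, in both operator norms,
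$$\|q(R)\|\le C,\qquad \|Rq(R)\|\le CN^{-2},\qquad \|\Phi(R)\|\le CN^2.\tag{15}$$

*Bias.* We may take $g\in\mathcal G$ to have mean zero. By (4) and (6),
$$\|R^{-1}u\|_{H^1}\le Ch^{-2}\|u\|_h\le Ch^{-2}\|u\|_{H^1}.$$
The identity $R^{-1}=R_\circ^{-1}-R^{-1}G$ gives
$$R^{-1}(R-R_\circ)=R_\circ^{-1}(R-\bar R)+R_\circ^{-1}(\bar R-R_\circ)-R^{-1}G^2R_\circ.$$
As maps from $H^3$ to $H^1$, these three terms have norms at most $Cn^{-1/2}$, $Ch^2$ and $C\delta^2$. This follows from (7), Lemma 3.1(iii) and (6), respectively.

Put $\tilde g=R^{-m}R_\circ^mg$. Then
$$g-\tilde g=\sum_{j=0}^{m-1}R^{-j}\,R^{-1}(R-R_\circ)\,R_\circ^jg.$$
Since $\|R_\circ^jg\|_{H^3}\le Ch^{2j}$ for $j<m$, we obtain $\|g-\tilde g\|_{H^1}\le C(h^2+n^{-1/2})$. Now use $1-q(r)=\Phi(r)^mr^m$ to write
$$g-p_N^*(R)g=q(R)Rg+\{I-q(R)\}(g-\tilde g)+\Phi(R)^mR_\circ^mg.$$
Here $\|Rg\|_{H^1}\le C(h^2+\delta h)\le Ch^2$ and $\|R_\circ^mg\|_{H^1}\le Ch^{2m}$. By (15), (7) and Lemma 3.1(vi),
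$$\|Sg-g'\|\le C\{h^2+n^{-1/2}+(Nh)^{2m}\}.$$

*Variance.* Factor the estimator as
$$S=\big[L_1(I+N^2R_\circ)^{-1}\big]\,\big[(I+N^2R_\circ)q(R)\big]\,PL_0.$$
The last factor is bounded from $(\mathbb C^n,\|\cdot\|_n)$ to $X$. The middle factor is bounded on $X$ by (6) and (15). Thus
$$\|S\|_{\rm HS}^2\le C\sum_{k\ne0}\frac{\|L_1\chi_k\|^2}{(1+N^2r_k)^2}.$$
By (7), $\|L_1\chi_k\|\le C|k|$. By Lemma 3.1(i), $\sum_k\|L_1\chi_k\|^2\le Ch^{-3}$. Splitting the sum at $|k|=1/h$ gives
$$\|S\|_{\rm HS}^2\le C\sum_{k\ge1}\frac{k^2}{(1+N^2h^2k^2)^2}+CN^{-4}h^{-3}\le C(Nh)^{-3}.$$
Since $n^{-1}\le(nN^3h^3)^{-1}$, the result follows. ∎

These lemmas determine the optimal risk for each bandwidth and each number of steps.

**Theorem 3.8.** *Assume (A1)–(A3), let $m\ge2$, and suppose that $f$ is not constant. For sufficiently small $h_0$ and sufficiently large $n$, uniformly in $h\in\mathcal H_n$ and $l\ge1$,*
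$$\inf_{\deg p\le l}\rho^2(p,h)\asymp h^4+\frac1{nl^3h^3}+n^{-4m/(4m+3)}.\tag{16}$$
*Consequently,*
$$\inf_{h\in\mathcal H_n}\ \inf_{\deg p\le l}\rho^2(p,h)\asymp(nl^3)^{-4/7}+n^{-4m/(4m+3)}.\tag{17}$$
*For a sequence $l=l_n$, the risk in (17) is $O(n^{-4m/(4m+3)})$ if and only if*
$$\liminf_{n\to\infty}\ l_n\,n^{-(m-1)/(4m+3)}>0.$$

*Proof.* Lemmas 3.4 and 3.5 give the first two terms of the lower bound. The third is the standard bound for linear estimators, which we verify for our designs.

Let $k_0=\lfloor n^{1/(4m+3)}\rfloor$, and put $u_k=e^{2\pi ikx}$ for $k_0\le k<2k_0$. By (3), $\|Su_k-u_k'\|\le C\rho k_0^{2m+1}$. Hence either $\rho\ge ck_0^{-2m}$, or $\|Su_k\|\ge k_0$ for all these $k$. Lemma 3.1(i), used with bandwidth $1/k_0$, gives $\|\sum a_ku_k\|_n^2\le C\sum|a_k|^2$. In the second case, therefore, $k_0^3\le C\|S\|_{\rm HS}^2\le Cn\rho^2$. Both cases give $\rho^2\ge cn^{-4m/(4m+3)}$.

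For the upper bound, set
$$b=n^{-1/(4m+3)},\qquad N=\min\{\lceil l/m\rceil,\lceil b/h\rceil\}.$$
Then $\deg p_N^*\le l$ and $\min(lh/m,b)\le Nh\le b+h\le1$. Lemma 3.7 proves (16).

Finally, $h^4+(nl^3h^3)^{-1}\ge(nl^3)^{-4/7}$ for every $h$. The order in (17) is attained at
$$h=\max\{(nl^3)^{-1/7},\,n^{-m/(4m+3)}\}\in\mathcal H_n.$$
The two terms in (17) are equal when $l=n^{(m-1)/(4m+3)}$, which proves the last assertion. ∎

### 3.4 The coefficients of Chang and Braun

The polynomial (14) gains accuracy by smoothing further a fit with a small bandwidth. The coefficients in (2) cannot have this effect.

**Proposition 3.9.** *Under the assumptions of Theorem 3.8,*
$$\inf_{l\ge0}\ \inf_{h\in\mathcal H_n}\rho^2(p_l^{\rm CB},h)\asymp n^{-4/7}.$$
*This order is attained without sharpening.*

*Proof.* By (A1), $1-\phi(t)$ is an analytic function of $t^2$ near zero, with nonzero derivative. Hence $1/\psi(t)=A(1-\phi(t))$ for a function $A$ that is analytic near zero, with $A(0)=1$. By (2), the $p_l^{\rm CB}$ are its Taylor polynomials.

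There is therefore a disc about zero, independent of $l$, on which $|p_l^{\rm CB}|\ge1/2$. This disc contains $\lambda_k$ for all $k\le c/h$. Inequality (9) and Lemma 3.4 give
$$\rho^2\ge c\{h^4+(nh^3)^{-1}\}\ge cn^{-4/7}.$$
For $l=0$ and $h=n^{-1/7}$, Lemma 3.1(i) and (vi) give the matching upper bound. ∎

## 4 Case Analysis

The need for many steps comes from combining a non-uniform design with the local linear slope. Changing either one restores the fixed number of steps familiar from estimation of the regression function.

**Proposition 4.1.** *Assume (A1)–(A3) and $h\in\mathcal H_n$. Each of the following estimators has maximal IMSE at most $C\{h^{4m}+(nh^3)^{-1}\}$ over $\mathcal G$:*

*(a) the estimator $L_1p_{m-1}^{\rm CB}(I-L_0)Y$, when $f\equiv1$;*

*(b) the derivative of the fitted curve $L_0\sum_{j=0}^{m-1}(I-L_0)^jY$, for any $f$.*

*Proof.* Both variance bounds follow from Lemma 3.1(i). For the bias, take $g$ to have mean zero. Expand $R^j-\bar R^j=\sum_{i<j}R^i(R-\bar R)\bar R^{j-1-i}$. Lemma 3.1(ii) and (iii) give, for each fixed polynomial $p$,
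$$\|\{p(R)-p(\bar R)\}g\|_{H^1}\le C_p\,\omega h\le C_p\,n^{-1/2}.\tag{18}$$

In case (a), $\bar L_j=L_j^\circ$. By (18), (7) and Lemma 3.1(ii), replacing the operators by their convolution versions changes the bias by $O(n^{-1/2})$. The left side of (2) is bounded, so for $l=m-1$ it differs from one by at most $C|t|^{2m}$ on the whole line. Parseval's identity bounds the remaining bias by $Ch^{2m}$.

In case (b), the bias is $-(R^mg)'$. Lemma 3.1(iii) gives $\|\bar Ru\|_{H^s}\le Ch^2\|u\|_{H^{s+2}}$, so $\|\bar R^mg\|_{H^1}\le Ch^{2m}$. Now apply (18). ∎

**Example 4.2 (Gaussian kernel with a von Mises design).** Let $f(x)\propto\exp(a\cos2\pi x)$ with $a\ne0$. Take $g(x)=\sin2\pi x$, one of the test functions of Chang and Braun, and fix $l\ge1$. By (18) and Lemma 3.1(iii), in $H^1$,
$$p_l^{\rm CB}(R)g=(1+2\pi^2h^2)g+O(h^4+n^{-1/2}).$$
For the Gaussian kernel, $Bg=-2\pi^2g'+(f'/f)g''$. Hence, in $L^2$,
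$$Sg-g'=8\pi^3a\,h^2\sin^2(2\pi x)+O(h^3+n^{-1/2}).$$
The first step cancels the term involving $g'''$. Further steps leave the displayed leading term unchanged.

Table 1 lists the smoothness classes corresponding to one to four sharpening steps on a uniform design.

**Table 1.** Number of steps for the sharpened slope to reach the minimax rate.

| Smoothness $2m+1$ | Minimax IMSE | Constant $f$ (sufficient) | Non-constant $f$ (exact order) |
|---|---|---|---|
| 5 | $n^{-8/11}$ | 1 | $n^{1/11}$ |
| 7 | $n^{-4/5}$ | 2 | $n^{2/15}$ |
| 9 | $n^{-16/19}$ | 3 | $n^{3/19}$ |
| 11 | $n^{-20/23}$ | 4 | $n^{4/23}$ |

## 5 Conclusion and Future Directions

For smooth non-uniform periodic designs and bandwidths in $\mathcal H_n$, Theorem 3.8 gives the exact order of the best risk available from single-bandwidth sharpening of the local linear slope. The term $h^4$ survives every choice of coefficients. The coefficients of Chang and Braun stay at the rate $n^{-4/7}$, while the polynomial (14) reaches the minimax rate in the smallest possible order of steps. When the design may be non-uniform, differentiating the sharpened fit reaches that rate in only $m-1$ steps.

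Our results concern orders of magnitude, and we have not studied their constants or finite-sample performance. The lower bound does not cover bandwidths outside $\mathcal H_n$, kernels that change with $n$, or coefficients that depend on the responses or the target point. It would also be useful to find the analogue of (16) for the interior risk on an interval, where many iterations can carry information inward from the boundary.

## Appendix A Additional Proofs

### A.1 Proof of Lemma 3.1

Write
$$\mathcal Av(x)=h^{-1}\int e^{-c|y-x|/h}|v(y)|\,dy,$$
where $c$ may decrease from line to line. For periodic $v$, we have $\|\mathcal Av\|\le C\|v\|$. Let $u_{x,j}$ be $u$ minus its Taylor polynomial of degree $j-1$ at $x$. The integral form of the remainder gives, for $j=2,3,4$,
$$\mathcal A(|u_{x,j}|+h|u_{x,j}'|)(x)\le Ch^j\mathcal A(u^{(j)})(x).\tag{19}$$

On an interval $J$ of length $h$, integration by parts and (A3) give
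$$\Big|\int_Jv\,(d\nu_n-f\,dy)\Big|\le\omega h\Big(\sup_J|v|+\operatorname{TV}_Jv\Big),$$
where $\operatorname{TV}$ denotes total variation. Also $\sup_J|u|+\operatorname{TV}_Ju\le2h^{-1}\int_J(|u|+h|u'|)$. By (A1), the suprema and variations of $K_j$ and $K_j'$ on $[k,k+1]$ decay exponentially in $|k|$.

Sum over the intervals $x+[kh,(k+1)h)$. For $j\le4$ and almost every $x$, we obtain
$$|(M_j-\bar M_j)u|+h|\{(M_j-\bar M_j)u\}'|\le C\omega\,\mathcal A(|u|+h|u'|),\tag{20}$$
where bars refer to the measure $f(y)\,dy$. This also holds when $u$ is a periodic function plus a polynomial. In particular,
$$|s_j-\bar s_j|+h|s_j'-\bar s_j'|\le C\omega.$$
Directly from the definition, $|\bar M_ju|+h|(\bar M_ju)'|\le C\mathcal Au$. Taylor expansion of $f$ gives
$$\bar s_j=\mu_jf+h\mu_{j+1}f'+O(h^2),\qquad \bar\Delta=\mu_2f^2+O(h^2),\tag{21}$$
and these expansions may be differentiated in $x$. Thus $\Delta$ and $\bar\Delta$ are bounded away from zero.

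*Part (i).* Divide $[0,1)$ into intervals $J$ of length between $h/2$ and $h$. On each of them,
$$\nu_n(J)\le Ch,\qquad \sup_J|u|^2\le Ch^{-1}\int_J(|u|^2+h^2|u'|^2).$$
This proves the first bound.

The weights that $L_0$, $h\partial_xL_0$ and $hL_1$ give to the point $x_i+j$ are at most $C(nh)^{-1}e^{-c|x_i+j-x|/h}$ in modulus. These majorants have bounded sum over $i,j$, so Cauchy–Schwarz gives the second bound. The weight function of each observation has squared $L^2$ norm at most $Cn^{-2}h^{-1}$, which gives the third.

*Parts (ii) and (v).* Let $E$ be any of $L_0-\bar L_0$, $h\partial_x(L_0-\bar L_0)$ and $h(L_1-\bar L_1)$. By (1), (20) and (21),
$$|Eu|\le C\omega\,\mathcal A(|u|+h|u'|).\tag{22}$$
Each $E$ annihilates affine functions. Applying (22) to $u$ and to $u_{x,2}$ gives
$$\|Eu\|\le C\omega\min\{\|u\|_h,\,h^2\|u''\|\}.$$
Use the second bound for the frequencies $|k|\le1/h$ and the first for the others. This proves (ii).

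Similarly, $|hL_1u|\le C\mathcal A(|u|+h|u'|)$ and $L_1u(x)-u'(x)=L_1u_{x,2}(x)$. Hence $h\|L_1u-u'\|\le C\min\{\|u\|_h,h^2\|u''\|\}$, and the same splitting proves (v).

*Part (iii).* By (21), the terms of order $h$ cancel in
$$\frac{f(x+ht)\{\bar s_2(x)-t\bar s_1(x)\}}{\bar\Delta(x)}=1+h^2\theta(x,t),$$
and $|\partial_x^a\theta(x,t)|\le C(1+|t|)^3$ for $a\le2m+1$. Define
$$E_av(x)=\int K(t)\,\partial_x^a\theta(x,t)\,v(x+ht)\,dt,$$
so that $\bar L_0-L_0^\circ=h^2E_0$.

Both smoothers reproduce affine functions, so $\int K\theta\,dt=\int tK\theta\,dt=0$ for every $x$. Differentiating these identities shows that every $E_a$ annihilates affine functions. Therefore $\|E_av\|\le C\min\{\|v\|,h^2\|v''\|\}$, and frequency splitting gives $\|E_av\|\le C\|R_\circ v\|$. The result follows from Leibniz's rule,
$$(E_0u)^{(s)}=\sum_{a=0}^s\binom saE_au^{(s-a)}.$$

*Part (iv).* With $\gamma=(s_2^2-s_1s_3)/(2\Delta)$,
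$$(L_0-\bar L_0)u(x)=h^2(\gamma-\bar\gamma)(x)u''(x)+(L_0-\bar L_0)u_{x,3}(x).$$
By (19) and (22), the last term has $L^2$ norm at most $C\omega h^3\|u\|_{H^3}$, which suffices by (5). Linearising $\gamma$ in $s_0,\dots,s_3$ gives
$$\gamma-\bar\gamma=\sum_{j=0}^3\beta_j(s_j-\bar s_j)+O(\omega^2),$$
where the functions $\beta_j$ are bounded in $C^1$. The remainder is uniformly $O(n^{-1/2})$, since $\omega^2\le\omega h$.

Let $\Psi(y)=\nu_n((0,y])-\int_0^yf$ on $[0,1]$, extended periodically. By (A3), $|\Psi|\le Dn^{-1/2}$. Moreover,
$$(s_j-\bar s_j)(x)=\frac d{dx}\int K_j(t)\Psi(x+ht)\,dt,$$
so $\|s_j-\bar s_j\|_{H^{-1}}\le Cn^{-1/2}$. Since $H^1$ is an algebra, multiplication by $\beta_ju''$ has norm at most $C\|u\|_{H^3}$ on $H^{-1}$. This proves (iv).

*Part (vi).* By (ii), (4) and (5), $\|(L_1-\bar L_1)u\|\le Cn^{-1/2}\|u\|_{H^2}$. Also
$$\bar L_1[(\cdot-x)^j](x)=h^{j-1}\,\frac{\bar s_0\bar s_{j+1}-\bar s_1\bar s_j}{\bar\Delta}.$$
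By (21), this equals $2\kappa h^2f'/f+O(h^3)$ for $j=2$, and $h^2\mu_4/\mu_2+O(h^3)$ for $j=3$. Expand $u$ at $x$ with remainder $u_{x,3}$ or $u_{x,4}$. Since $|h\bar L_1v|\le C\mathcal Av$, inequality (19) gives the two assertions. ∎

### A.2 A bound for the interpolation weights

Let $L=l+1$, and suppose that $|z_j-j|\le\eta=1/144$ for $1\le j\le L$. For the unperturbed nodes,
$$\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|^{-1}=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2.$$
We have $|z_j/z_i-j/i|\le2\eta(i+j)/i^2$ and $|z_j/z_i+j/i|\le3j/i$. Hence
$$\frac{|z_j^2/z_i^2-j^2/i^2|}{|1-j^2/i^2|}\le\frac{6\eta j}{i|i-j|}\le12\eta<\frac12.$$
Partial fractions give $\sum_{i\ne j}j/(i|i-j|)\le3(1+\log j)$. Since $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$,
$$\prod_{i\ne j}\Big|1-\frac{z_j^2}{z_i^2}\Big|^{-1}\le2\exp\{36\eta(1+\log j)\}=2(ej)^{1/4}.\qquad∎$$
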